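# Stochastic Gradient Learning in Autoregressive Models with Forecast Feedback: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Zenner (1994) showed that stochastic gradient learning converges almost surely to rational expectations in a univariate ARX model with forecast feedback. His theorem assumes a stable equilibrium, a feedback coefficient $|a|<1$, non-degenerate martingale difference disturbances with bounded conditional moments of some order above two, and predetermined exogenous variables whose moment matrix grows linearly in every direction. We give a short proof under the same assumptions, and include the endpoint $a=-1$. The proof uses past disturbances as instruments for the lagged endogenous variables. The resulting matrix of cross moments is asymptotically block triangular, which makes the eigenvalue and projection analysis of the original proof unnecessary.

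**JEL Code:** C22, C62, D83

**Key words:** Rational expectations, stochastic gradient learning, instrumental variables

## Chapter 1. Introduction

Agents who forecast a variable and act on their forecasts change the data from which they learn. Whether they can nevertheless arrive at rational expectations is a question about the consistency of an estimator. It is hardest when the forecasts depend on lagged endogenous variables. The regressors are then produced by the learning process itself, so one has to prove both that they do not explode and that they vary enough to reveal the parameters.

For exogenous regressors, least squares learning was studied by Bray/Savin (1986), and stochastic gradient (SG) learning in the cobweb model by Evans/Honkapohja (1998). Marcet/Sargent (1989) admit lagged endogenous variables but confine the estimates by a projection facility. Without forecast feedback, the SG-algorithm is known to be consistent under weak excitation conditions; see Chen/Guo (1991) and Yao/Zhang (2025). Such conditions restrict the condition number of the regressors' moment matrix, which in our setting is endogenous.

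The global theorem for the autoregressive model with feedback is due to Zenner (1994, Theorem 5.3). He uses the Robbins–Siegmund almost supermartingale theorem to reduce consistency to bounds on the extreme eigenvalues of $Z_T=\sum_{t\le T}z_tz_t'$, where $z_t$ is the vector of regressors. The main difficulty is the smallest eigenvalue. He bounds it by two inductions over the lags, each step of which invokes a theorem of Lai/Wei (1982b) on the asymptotics of random projections. We know of no simpler proof in the literature, although we have not been able to consult the later monograph Zenner (1996).

In this paper we remove that difficulty by working with a different matrix. In one factor of $z_tz_t'$ we replace each lagged value of the endogenous variable $y$ by the disturbance $w$ of the same date. For example, if $z_t=(y_t,1)'$ and the disturbances have conditional variance $\sigma^2$, then along any path with $\sum_{t\le T}y_t^2=O(T)$, outside a null set,

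$$
\frac1T\sum_{t\le T}\begin{pmatrix}w_t\\1\end{pmatrix}\begin{pmatrix}y_t&1\end{pmatrix}
=\begin{pmatrix}\sigma^2&0\\O(1)&1\end{pmatrix}+o(1).
$$

Invertibility can be read off the diagonal. The same happens for any number of lags, because a disturbance is uncorrelated with everything that precedes it. A telescoping sum shows that this matrix, applied to the estimation error, tends to zero. Hence the error tends to zero.

The proof needs no projection theorem, no induction over lags, no bound on the smallest eigenvalue of $Z_T$ and no supermartingale theorem. Its only imported probabilistic result is a textbook martingale convergence theorem.

Several ingredients are borrowed. Lemmas 3.2 and 4.1 follow the stability argument of Goodwin/Ramadge/Caines (1981), in the form it takes in Zenner's paper. We run it path by path, a point of view he attributes to Ren (1991). The telescoping sum in Proposition 3.3 is his summation by parts, with a general instrument in place of $z_t$. Instrumental variables are classical (Söderström/Stoica (1983)), and so is the principle that noise passes excitation on to the outputs of a system (Lai/Wei (1986)). Our contribution is to combine the summation with the triangular instrument matrix of Lemma 4.2. All of these steps are proved below.

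Chapter 2 states the model. Chapter 3 gives a convergence criterion in terms of instruments, and Chapter 4 verifies its conditions. Chapter 5 contains the theorem, the endpoint case and an example.

## Chapter 2. The Model

The real endogenous variable obeys

$$
y_{t+1}=\phi'z_t+a\,y^e_{t+1}+w_{t+1},\qquad t\ge0. \tag{2.1}
$$

Here $z_t=(y_t,\dots,y_{t-p+1},x_t')'\in\mathbb R^n$, the vector $x_t\in\mathbb R^q$ is exogenous, $p,q\ge0$ and $n=p+q\ge1$. The parameters are $\phi\in\mathbb R^n$ and $a$, with $a<1$ throughout, and $y^e_{t+1}$ is the agents' forecast. The following assumptions are those of Zenner (1994).

**Assumption (A.1):** (Learning Rule)
The forecast is $y^e_{t+1}=\theta_t'z_t$, where

$$
\theta_{t+1}=\theta_t+r_t^{-1}z_t\,(y_{t+1}-\theta_t'z_t),\qquad r_t=\sum_{s=0}^t\|z_s\|^2, \tag{2.2}
$$

and $r_0>0$, so that the recursion is defined. □

**Assumption (A.2):** (Disturbances)
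The sequence $\{w_t\}_{t\ge1}$ is a martingale difference sequence for a filtration $\{\mathcal F_t\}_{t\ge0}$. For some constants $\sigma^2<\infty$ and $\delta>0$, almost surely,

$$
\mathrm E[w_{t+1}^2|\mathcal F_t]\le\sigma^2,\qquad
\sup_t\mathrm E[|w_{t+1}|^{2+\delta}|\mathcal F_t]<\infty,\qquad
\liminf_{t\to\infty}\mathrm E[w_{t+1}^2|\mathcal F_t]>0 .
$$

The initial values $\theta_0,y_0,\dots,y_{1-p}$ are $\mathcal F_0$-measurable, and $x_t$ is $\mathcal F_{\max(t-p-1,0)}$-measurable. □

**Assumption (A.3):** (Exogenous Variables)
If $q\ge1$, the matrix $X_T=\sum_{t=0}^Tx_tx_t'$ satisfies $\operatorname{tr}X_T=O(T)$ and $\liminf_T\lambda_{\min}(X_T)/T>0$ almost surely. □

The rational expectations parameter is $\bar\theta=\phi/(1-a)$. We call the equilibrium *stable* if all roots of

$$
\pi(s)=s^p-\bar\theta_1s^{p-1}-\dots-\bar\theta_p
$$

lie strictly inside the unit circle. For $p=0$ this is no restriction.

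Put $b=1-a>0$. Let $e_t=\theta_t-\bar\theta$ be the estimation error, and let $u_t=e_t'z_t$ be the deviation of the forecast from the equilibrium forecast. Since $\phi+a\bar\theta=\bar\theta$, equations (2.1) and (2.2) become

$$
y_{t+1}=\bar\theta'z_t+a\,u_t+w_{t+1}, \tag{2.3}
$$

$$
e_{t+1}=e_t+r_t^{-1}z_t\,(w_{t+1}-b\,u_t). \tag{2.4}
$$

All these processes are adapted, and $y_{t+1}-w_{t+1}$ is $\mathcal F_t$-measurable. Finally, let $\lambda_t=\|z_t\|^2/r_t\in[0,1]$ and define the event

$$
\Lambda=\Big[\limsup_{t\to\infty}\lambda_t<2/b\Big].
$$

**If $|a|<1$, then $\Lambda$ is the whole sample space.** We carry it along only because the same proof then covers $a\le-1$ as well.

Norms are Euclidean norms and the associated operator norms. The symbols $O$ and $o$ are understood path by path, and $\sum_{t\le T}$ starts at $t=0$.

## Chapter 3. Convergence Analysis

### Preliminary Results

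We use two textbook results.

*Martingale convergence* (Chow (1965); Hall/Heyde (1980), Theorem 2.17). If $\{\xi_t\}$ is a martingale difference sequence, $1\le\alpha\le2$, and $\sum_t\mathrm E[|\xi_{t+1}|^\alpha|\mathcal F_t]<\infty$ a.s., then $\sum_t\xi_t$ converges a.s.

*Kronecker's lemma.* If $0<G_0\le G_1\le\cdots$ and $\sum_tc_t/G_t$ converges, then $\sum_{t\le T}c_t=O(1)+o(G_T)$. For bounded $G_t$ this is Abel's test.

For any such sequence $G_t$, with $G_{-1}=0$, we also have

$$
\sum_{t\ge0}\frac{G_t-G_{t-1}}{G_t^2}\le\frac1{G_0}+\sum_{t\ge1}\Big(\frac1{G_{t-1}}-\frac1{G_t}\Big)\le\frac2{G_0}. \tag{3.1}
$$

The following consequences are standard (cf. Lai/Wei (1982a)).

**Lemma 3.1:**
*Suppose that (A.2) holds.*

(i) *For every adapted real sequence $\{g_t\}$,*

$$
\sum_{t\le T}g_tw_{t+1}=O(1)+o\Big(\sum_{t\le T}g_t^2\Big)\quad a.s.
$$

*In particular, this sum is $o(T)$ a.s. on the event $[\sum_{t\le T}g_t^2=O(T)]$.*

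(ii) *Almost surely, $T^{-1}\sum_{t=1}^Tw_t^2$ is bounded and has a positive lower limit.*

**Proof:**
(i) Let $G_t=1+\sum_{s\le t}g_s^2$ and $\xi_{t+1}=g_tw_{t+1}/G_t$. By (3.1), the conditional variances of these martingale differences sum to at most $2\sigma^2$. Thus $\sum\xi_t$ converges, and Kronecker's lemma applies.

(ii) Let $\xi_t=(w_t^2-\mathrm E[w_t^2|\mathcal F_{t-1}])/t$ and $\alpha=\min(1+\delta/2,\,2)>1$. Then $\mathrm E[|\xi_t|^\alpha|\mathcal F_{t-1}]=O(t^{-\alpha})$, so $\sum\xi_t$ converges. By Kronecker's lemma, the averages of $w_t^2$ and of $\mathrm E[w_t^2|\mathcal F_{t-1}]$ differ by $o(1)$. The claim follows from (A.2). ■

### Main Results

We first show that the deviations $u_t$ are small compared with the regressors.

**Lemma 3.2:**
*Suppose that (A.1) and (A.2) hold. Then $\sum_{t\le T}u_t^2=O(1)+o(r_T)$ a.s. on $\Lambda$.*

**Proof:**
Put $\kappa_t=b(2-b\lambda_t)$. Squaring (2.4) gives

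$$
\|e_{t+1}\|^2-\|e_t\|^2+\kappa_t\frac{u_t^2}{r_t}
=2(1-b\lambda_t)\frac{u_t}{r_t}\,w_{t+1}+\frac{\|z_t\|^2}{r_t^2}\,w_{t+1}^2 .
$$

The last term is a.s. summable, because $\mathrm E\sum_tr_0\|z_t\|^2r_t^{-2}w_{t+1}^2\le2\sigma^2$ by (3.1). Summing over $t$ and using Lemma 3.1(i), we obtain

$$
\|e_{T+1}\|^2+\sum_{t\le T}\kappa_t\frac{u_t^2}{r_t}=O(1)+o\Big(\sum_{t\le T}\frac{u_t^2}{r_t^2}\Big)\quad\text{a.s.} \tag{3.2}
$$

On $\Lambda$ we have $\liminf\kappa_t>0$. Since $r_t\ge r_0$, the sum $S_T=\sum_{t\le T}u_t^2/r_t$ therefore satisfies $S_T=O(1)+o(S_T)$, and so is bounded. Now apply Kronecker's lemma. ■

The next result passes from the forecasts to the parameters.

**Proposition 3.3:**
*Suppose that (A.1) and (A.2) hold. Let $\{\zeta_t\}$ be an adapted sequence in $\mathbb R^n$, and put $H_T=\sum_{t\le T}\zeta_tz_t'$. Then $\theta_t\to\bar\theta$ a.s. on the event where*

$$
r_T=O(T),\qquad\sum_{t\le T}u_t^2=o(T), \tag{3.3}
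$$

*and where $H_T$ is eventually invertible with*

$$
\sum_{t\le T}\|\zeta_t\|^2=O(T),\qquad\|H_T^{-1}\|=O(1/T). \tag{3.4}
$$

**Proof:**
By the Cauchy–Schwarz inequality, $\|H_T\|=O(\sqrt{Tr_T})$. Since $1\le\|H_T\|\,\|H_T^{-1}\|$, it follows that $T=O(r_T)$, and then that $\|H_T\|=O(r_T)$. The adapted vectors $h_t=r_t^{-1}H_tz_t$ therefore satisfy $\sum_{t\le T}\|h_t\|^2=O(r_T)=O(T)$.

With $H_{-1}=0$, equation (2.4) gives

$$
H_te_{t+1}-H_{t-1}e_t=\zeta_tu_t+h_t(w_{t+1}-b\,u_t).
$$

Summing over $t$,

$$
H_Te_{T+1}=\sum_{t\le T}(\zeta_t-b\,h_t)\,u_t+\sum_{t\le T}h_tw_{t+1}.
$$

The first sum is $o(T)$ by the Cauchy–Schwarz inequality. The second is $o(T)$ by Lemma 3.1(i), applied to each component. Multiplying by $H_T^{-1}$ gives $e_{T+1}\to0$. ■

## Chapter 4. Condition Analysis

Condition (3.3) comes from the stability of the equilibrium, and condition (3.4) from the choice of instruments.

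### The Order of $r_T$

**Lemma 4.1:**
*Suppose that (A.1)–(A.3) hold and that the equilibrium is stable. Then (3.3) holds a.s. on $\Lambda$.*

**Proof:**
By Lemma 3.2 it suffices to show $r_T=O(T)$. For $p=0$ this is part of (A.3). For $p\ge1$, equation (2.3) says that $z_t=Az_{t-1}+f_t$ for $t\ge1$, where

$$
Av=(\bar\theta'v,v_1,\dots,v_{p-1},0,\dots,0)',\qquad f_t=(a\,u_{t-1}+w_t,0,\dots,0,x_t')'.
$$

The characteristic polynomial of $A$ is $s^q\pi(s)$, so $C=\sum_{k\ge0}\|A^k\|$ is finite. With $f_0=z_0$ we have $z_t=\sum_{k=0}^tA^kf_{t-k}$. Minkowski's inequality, (A.3) and Lemmas 3.1(ii) and 3.2 give

$$
r_T\le C^2\sum_{t\le T}\|f_t\|^2=O(T)+o(r_T).
$$

Hence $r_T=O(T)$. ■

### The Order of $H_T^{-1}$

Set $w_t=0$ for $t\le0$, and choose the instruments

$$
\zeta_t=(w_t,\dots,w_{t-p+1},x_t')'. \tag{4.1}
$$

They occur only in the proof, so the agents need not observe them.

**Lemma 4.2:**
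*Suppose that (A.1)–(A.3) hold. For the instruments (4.1), a.s. on the event $[r_T=O(T)]$, the matrix $H_T$ is eventually invertible and (3.4) holds.*

**Proof:**
Lemma 3.1(ii) and (A.3) give $\sum_{t\le T}\|\zeta_t\|^2=O(T)$. Hence $H_T/T$ is bounded, by the Cauchy–Schwarz inequality.

Let $z_{t,k}$ denote the $k$th component of $z_t$. In a row $i\le p$, the entries of $H_T$ are

$$
(H_T)_{ik}=\sum_{s=0}^{T-i}w_{s+1}\,z_{s+i,k}.
$$

If $k>i$, then $z_{s+i,k}$ is either a value of $y$ dated $s$ or earlier, or a component of $x_{s+i}$. In both cases it is $\mathcal F_s$-measurable, so $(H_T)_{ik}=o(T)$ by Lemma 3.1(i).

If $k=i$, then $z_{s+i,i}=y_{s+1}=w_{s+1}+m_s$, where $m_s$ is $\mathcal F_s$-measurable and $\sum_{s\le T}m_s^2=O(T)$. The same lemma gives

$$
\frac{(H_T)_{ii}}T=d_{T,i}+o(1),\qquad d_{T,i}=\frac1T\sum_{s=0}^{T-i}w_{s+1}^2 .
$$

The lower right $q\times q$ block of $H_T$ is $X_T$. Altogether,

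$$
\frac{H_T}T=
\begin{pmatrix}
d_{T,1}&&0&0\\
&\ddots&&\vdots\\
\ast&&d_{T,p}&0\\
\ast&\cdots&\ast&X_T/T
\end{pmatrix}+o(1),
$$

with bounded entries. Therefore

$$
\det(H_T/T)=d_{T,1}\cdots d_{T,p}\,\det(X_T/T)+o(1),
$$

where an empty product or determinant equals one. By Lemma 3.1(ii) and (A.3), this has a positive lower limit. By Cramer's rule, $(H_T/T)^{-1}$ exists for large $T$ and is bounded. ■

## Chapter 5. Convergence Results

### The Stable Case

**Theorem 5.1:** (Zenner (1994), Theorem 5.3)
*Suppose that (A.1)–(A.3) hold, that $|a|<1$, and that the equilibrium is stable. Then $r_T=O(T)$ and $\theta_t\to\bar\theta$ almost surely.*

**Proof:**
Almost surely on $\Lambda$, Lemma 4.1 gives (3.3), Lemma 4.2 then gives (3.4), and Proposition 3.3 gives $\theta_t\to\bar\theta$. Since $|a|<1$, the event $\Lambda$ is the whole sample space. ■

The eigenvalue bound that we bypassed, Theorem 4.5 of Zenner (1994), also follows from Lemma 4.2. For every $v\in\mathbb R^n$, the Cauchy–Schwarz inequality gives $\|H_Tv\|^2\le(v'Z_Tv)\sum_{t\le T}\|\zeta_t\|^2$. By (3.4), $\liminf_T\lambda_{\min}(Z_T)/T>0$ a.s. on $[r_T=O(T)]$.

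### Strong Negative Feedback

Zenner's discussion and examples also use the endpoint $a=-1$, and his intermediate results treat $a<-1$ on the event $\Lambda$. We recover both extensions.

**Theorem 5.2:**
*Suppose that (A.1)–(A.3) hold, that $a\le-1$, and that the equilibrium is stable. Then $r_T=O(T)$ and $\theta_t\to\bar\theta$ a.s. on $\Lambda$. If $a=-1$, then $\mathrm P(\Lambda)=1$.*

**Proof:**
The first assertion was shown in the proof of Theorem 5.1. Let $a=-1$, so that $b=2$. Since $1-\lambda_{t+1}=r_t/r_{t+1}$, we must show that $r_{t+1}=O(r_t)$ a.s.

For $t\ge1$ we have $\kappa_t=4r_{t-1}/r_t\ge4r_0/r_t$. The sum on the left of (3.2) therefore absorbs the $o$-term, and $e_t$ is bounded. Thus $u_t=O(\|z_t\|)$, and (2.3), (A.3) and Lemma 3.1(ii) give

$$
\|z_{t+1}\|^2=O\big(\|z_t\|^2+w_{t+1}^2+\|x_{t+1}\|^2\big)=O(r_t+t).
$$

It remains to check that $t=O(r_t)$. For $p=0$ this follows from (A.3). For $p\ge1$, put $m_s=y_{s+1}-w_{s+1}$. By Lemma 3.1(i),

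$$
r_t\ge\sum_{s<t}\big(m_s^2+2m_sw_{s+1}+w_{s+1}^2\big)\ge\sum_{s<t}w_{s+1}^2-O(1),
$$

and Lemma 3.1(ii) completes the proof. ■

### An Example

**Example 5.3:** (Zenner (1994), Example 5.4)
In the cobweb model with demand slope $-\beta<0$ and supply slope $\gamma>0$, the price satisfies

$$
y_{t+1}=\frac d\beta-\frac\gamma\beta\,y^e_{t+1}+w_{t+1}.
$$

Suppose that (A.2) holds and that firms follow (A.1) with $z_t=(y_t,1)'$. Then (A.3) holds, $a=-\gamma/\beta$, $\bar\theta=(0,\,d/(\beta+\gamma))'$ and $\pi(s)=s$. The instruments are $(w_t,1)'$, as in the Introduction. The estimates converge almost surely to $\bar\theta$, by Theorem 5.1 if $\gamma<\beta$ and by Theorem 5.2 if $\gamma=\beta$. □

## References

BRAY, M.M. and N.E. SAVIN (1986). Rational Expectations Equilibria, Learning, and Model Specification. *Econometrica*, **54**, 1129–1160.

CHEN, H.F. and L. GUO (1991). *Identification and Stochastic Adaptive Control.* Birkhäuser, Boston.

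CHOW, Y.S. (1965). Local Convergence of Martingales and the Law of Large Numbers. *Annals of Mathematical Statistics*, **36**, 552–558.

EVANS, G.W. and S. HONKAPOHJA (1998). Stochastic Gradient Learning in the Cobweb Model. *Economics Letters*, **61**, 333–337.

GOODWIN, G.C., P.J. RAMADGE and P.E. CAINES (1981). Discrete Time Stochastic Adaptive Control. *SIAM Journal on Control and Optimization*, **19**, 829–853.

HALL, P. and C.C. HEYDE (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

LAI, T.L. and C.Z. WEI (1982a). Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems. *Annals of Statistics*, **10**, 154–166.

LAI, T.L. and C.Z. WEI (1982b). Asymptotic Properties of Projections with Applications to Stochastic Regression Problems. *Journal of Multivariate Analysis*, **12**, 346–370.

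LAI, T.L. and C.Z. WEI (1986). On the Concept of Excitation in Least Squares Identification and Adaptive Control. *Stochastics*, **16**, 227–254.

MARCET, A. and T.J. SARGENT (1989). Convergence of Least Squares Learning Mechanisms in Self-Referential Linear Stochastic Models. *Journal of Economic Theory*, **48**, 337–368.

REN, W. (1991). *Stochastic Adaptive System Theory for Identification, Filtering, Prediction and Control.* Thesis, University of Illinois at Urbana-Champaign.

SÖDERSTRÖM, T. and P. STOICA (1983). *Instrumental Variable Methods for System Identification.* Springer, Berlin.

YAO, S. and L. ZHANG (2025). On the Fundamental Limit of the Stochastic Gradient Identification Algorithm Under Non-Persistent Excitation. arXiv:2511.19981.

ZENNER, M. (1994). Prediction Error Learning and Rational Expectations in Autoregressive Models with Forecast Feedback. SFB 303 Discussion Paper B–303, Universität Bonn.

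ZENNER, M. (1996). *Learning to Become Rational: The Case of Self-Referential Autoregressive and Non-Stationary Models.* Springer, Berlin.
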